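# Backpropagation through Block Halfspace Corrections: Exponential Gradient Growth and Its Removal by Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint layer trained jointly with a predictor must return usable gradients as well as feasible points. Convex-SKM-Net repairs predictions by block halfspace corrections, each computed with $T$ steps of dual projected-gradient descent (dual PGD), and converges linearly under Slater's condition. We show that this guarantee does not extend to derivatives, even for linear constraints. For every $T\ge2$, every even block size, and the inverse-spectral-norm dual step, we construct a strictly feasible linear system and an open set of predictions on which the layer converges linearly to the exact projection. The projection is constant there, yet the Jacobian backpropagated through $N$ corrections grows exponentially in $N$ at every point. For large $T$, the growth factor reaches $\sqrt T/4$ per correction, and no linear system exceeds $\frac12+\sqrt{(T+1)/8}$. Averaging the dual iterates keeps the proved linear rate and removes this growth. For linear constraints, the Jacobians then have norm at most one and converge almost everywhere to the approximate derivative of the limit map. For $C^2$ convex constraints with a Slater point and a constant dual step, they stay bounded independently of $N$, although the bound must be exponential in the inverse Slater margin.

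## 1 Introduction

Neural decision models often enforce constraints by appending an iterative repair to the predictor and training through the unrolled iterations (Donti et al., 2021). The repair then has two jobs: its forward pass must approach the feasible set, and its backward pass must describe how the output responds to the prediction. Exact Euclidean projection is 1-Lipschitz, so it never amplifies a gradient. A cheaper repair need not share this property.

Convex-SKM-Net (Zhu, Zhang and Hou, 2026) selects the $b$ most violated linearized constraints and approximates the projection onto them by $T$ dual PGD steps. Its authors prove that, at any depth, a correction never increases the distance to a feasible point, and they deduce linear convergence under Slater's condition. They train by differentiating these corrections, but their theory concerns only the forward pass.

We determine how far that theory extends to the backward pass. For linear constraints, the Jacobian of one correction has norm at most one when $T=1$, and also when the block is solved exactly. Every depth in between can fail. A constraint may influence the other multipliers for $T-1$ steps and then be clipped at the last step, which turns the correction into a shear. Greedy selection can repeat such shears forever while the iterates converge. Our contributions are:

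**(1) Exponential growth on an open set.** For every $T\ge2$ and even $b$, we give strictly feasible linear constraints on which the backpropagated Jacobian diverges exponentially, although the limit map has derivative zero. For even $T$, this also covers the amplified steps that Zhu et al. use in training.

**(2) The worst-case growth factor.** For linear constraints and the unamplified step, the factor is $\Theta(\sqrt T)$ per correction. Our two bounds differ asymptotically by $\sqrt2$.

**(3) Dual averaging.** Returning the mean dual iterate keeps the linear rate. It gives bounded and asymptotically correct derivatives for linear constraints. With a constant step, it gives bounded derivatives for $C^2$ convex constraints under Slater's condition.

## 2 Related Work

We discuss derivatives of iterative solvers and the dynamical ideas used in our proofs.

**Differentiation of iterative solvers.** Optimization layers can differentiate the solution implicitly (Amos and Kolter, 2017) or unroll the solver. Unrolled derivatives of smooth contractive iterations converge to the derivative of the fixed point (Gilbert, 1992; Griewank et al., 1993). Their error can first increase, a transient studied by Scieur et al. (2022) and Mehmood et al. (2026). Le et al. (2024) examine the Lipschitz constants of denoisers built from unrolled dual iterations.

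The closest result we know is by Bolte, Pauwels and Vaiter (2022). They prove convergence for nonsmooth iterations under a contraction condition on generalized Jacobians. They also exhibit unbounded generalized Jacobians for the heavy-ball method at a kink of the iteration map. In our example, the divergence occurs throughout an open set, and at almost every point it is the classical derivative that diverges.

**Dynamics and averaging.** Chaos is a known cause of exploding gradients (Metz et al., 2021), and it occurs in gradient methods with adaptive steps (van den Doel and Ascher, 2012). Our trapping argument adapts the observation that quantized feedback can confine an unstable linear system (Delchamps, 1990). Here greedy row selection acts as the quantizer. Our ellipse example uses the classical instability of Newton's iteration for a quadratic without real roots.

Averaging iterates is standard for proving convergence rates (Chambolle and Pock, 2011). We use it to control sensitivity. Our argument that the Jacobian products converge follows Elsner, Koltracht and Neumann (1990).

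## 3 Method: Differentiated Block Corrections

**Overview.** We work in the reduced Euclidean coordinates of Zhu et al., since affine equalities and a fixed mobility only change coordinates. The feasible set
$$\Omega=\{z\in\mathbb R^q:h_i(z)\le0,\ i=1,\dots,m\}$$
is nonempty, and each $h_i$ is finite and convex. The prediction is $z^0$, and $d_k=\operatorname{dist}(z^k,\Omega)$. Arithmetic is exact, and the stopping tolerance is zero unless stated otherwise.

### 3.1 Halfspace block corrections

At the outer iterate $z^k$, take $a_i\in\partial h_i(z^k)$. Row $i$ has normal and score
$$u_i=\frac{a_i}{\|a_i\|},\qquad s_i(w)=\frac{h_i(z^k)+a_i^\top(w-z^k)}{\|a_i\|},$$
both set to zero if $a_i=0$.

A correction at $w$ selects the block $B$ of the $b$ largest values $[s_i(w)]_+$, breaking ties by index. Let $U$ and $s$ collect the selected normals and scores, and let $G_B=UU^\top$. Starting from $\lambda^0=0$, dual PGD computes
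$$\lambda^{j+1}=\Big[\lambda^j+\frac{\omega}{L_B}(s-G_B\lambda^j)\Big]_+,\qquad 0\le j<T.\tag{1}$$
Here $0<\omega<2$, and $L_B$ depends only on $G_B$, with $\lambda_{\max}(G_B)\le L_B\le\bar L$. The *last-iterate rule* of Zhu et al. returns $w^+=w-U^\top\lambda^T$. An outer iteration performs $S$ corrections.

Their main theorems take $\omega=1$. Their training uses Gershgorin bounds, $\omega\in\{1.8,1.95\}$, and even $b$ and $T$.

We use two facts from their Section 4 and Appendix A. Put $\phi(\lambda)=s^\top\lambda-\frac12\|U^\top\lambda\|^2$ and $E_B=\|[s]_+\|^2$. For $\lambda\ge0$, $z^\star\in\Omega$ and $j\ge1$,
$$\|w-U^\top\lambda-z^\star\|^2\le\|w-z^\star\|^2-2\phi(\lambda),\qquad 2\phi(\lambda^j)\ge\frac{\omega(2-\omega)}{L_B}E_B.\tag{2}$$
Their convergence proof uses the block solver only through (2). It shows that $z^k$ converges to a point of $\Omega$.

Suppose also that $h_i(\bar z)\le-\sigma<0$ for all $i$. Let $R=\|z^0-\bar z\|$, and let $M$ bound the subgradients on the ball of radius $R$ about $\bar z$. For $\omega=1$ and an infeasible start, they obtain
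$$d_k^2\le(1-\gamma)^kd_0^2,\qquad \gamma=\frac{b\sigma^2}{m\bar LM^2R^2}.\tag{3}$$

### 3.2 Unrolled derivatives

Backpropagation holds the selected blocks fixed. It gives clipping the derivative one at positive arguments and zero elsewhere. Let $J_N$ be the resulting Jacobian with respect to $z^0$ after $N$ corrections.

The *detached* Jacobian treats the linearized halfspaces as constants, while the *full* Jacobian differentiates through them. For affine constraints the two coincide, and $S$ does not affect the sequence of corrections. The $N$-correction map is then affine on each of finitely many polyhedral cells, so $J_N$ is its classical derivative almost everywhere.

Two halfplanes already give expansion. Take normals $(1,0)$ and $(1/2,\sqrt3/2)$, scores $(6,1)$, step $2/3$, and $T=2$. Then $\lambda^1=(4,2/3)$, $\lambda^2=(46/9,0)$, and
$$J_1=\begin{pmatrix}2/9&\sqrt3/9\\0&1\end{pmatrix},\qquad\|J_1\|>1.$$
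The difficulty is to make expansion persist for all time, on one fixed system and an open set of predictions.

### 3.3 Dual averaging

The *averaged rule* runs the same steps (1) and returns
$$w^+=w-U^\top\bar\lambda,\qquad \bar\lambda=\frac1T\sum_{j=1}^T\lambda^j.$$
It needs one accumulator of length $b$ and no additional matrix product.

## 4 Theoretical Guarantees

We first show that linear convergence gives no uniform control of the derivative under the last-iterate rule.

**Theorem 4.1 (Exponential growth on an open set).** *Let $b\ge2$ be even, and let $L_B=\lambda_{\max}(G_B)$ or $L_B=\|G_B\|_\infty$. Suppose that $\omega=1$ and $T\ge2$, or that $1<\omega<2$ and $T\ge2$ is even. There are a finite system of homogeneous linear inequalities with a Slater point, a nonempty open cone $W$, and constants $C_0>0$, $\zeta>1$ with the following properties. Under the last-iterate rule, for every $z^0\in W$:*

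1. *the iterates converge linearly to $0$, which is the Euclidean projection of $z^0$ onto $\Omega$;*
2. *$\|J_N\|\ge C_0\zeta^N$ for all $N$.*

*If $\omega=1$ and $T$ is sufficiently large, one can take $\zeta=\sqrt T/4$.*

*Proof sketch.* We build an infeasible system on which greedy corrections follow an unstable cycle. We then replace some rows by finite fans of nearby rows. Selection within a fan pulls the iterate back toward the cycle but barely changes the Jacobian. Homogenization turns the system into a strictly feasible cone, and the trapped orbits spiral into its apex. Appendices A.2–A.4 give the proof.

**Corollary 4.2 (Positive tolerance).** *For every $p>0$, the system in Theorem 4.1 can be chosen so that the following holds. If $z^0\in W$ and the layer stops when the maximum violation is at most $\varepsilon$, then its Jacobian has norm at least $\varepsilon^{-p}$ for all sufficiently small $\varepsilon$.*

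**Theorem 4.3 (Upper bound at finite dual depth).** *Let $\omega=1$. For all convex constraints and all $b,S,T$, the detached Jacobian of the last-iterate rule satisfies*
$$\|J_N\|\le\Big(\tfrac12+\sqrt{\tfrac{T+1}8}\Big)^N.$$

*Proof sketch.* A quadratic energy of the differentiated multipliers grows at most linearly with depth, and it bounds what the last clipping can release. See Appendix A.1.

The bound equals one at $T=1$. Thus, for $\omega=1$, Theorem 4.1 has the exact depth threshold and the optimal order of growth factor.

**Theorem 4.4 (Dual averaging).** *Use the averaged rule with any $b,S,T\ge1$ and $0<\omega<2$.*

1. *The progress bound in (2) holds for $\bar\lambda$. Hence the iterates converge to a point $\mathcal R(z^0)\in\Omega$, and (3) holds under the same assumptions with the same $\gamma$.*
2. *The detached Jacobian satisfies $\|J_N\|\le1$ for all $N$.*
3. *For affine constraints, $J_N$ converges for every $z^0$. For almost every $z^0$, its limit is the approximate derivative of $\mathcal R$, meaning the derivative along a set of density one at $z^0$. At these points it equals the classical derivative whenever that exists.*

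*Proof sketch.* Concavity of $\phi$ gives the first claim. Summing the energy identity over all dual steps shows that each block Jacobian fixes or strictly shortens any given vector. Products drawn from finitely many such matrices converge. Appendix A.5 identifies the limit.

Curvature contributes further growth to the full Jacobian, but its total effect is finite.

**Theorem 4.5 (Curved constraints).** *Let the $h_i$ be convex and $C^2$, with a Slater point as in (3) and an infeasible start. Suppose $\|\nabla^2h_i\|\le H$ on the ball of radius $R$ about $\bar z$. Take $\omega=1$ and $L_B=b$.*

1. *Under the averaged rule, the full Jacobian after any number $K$ of outer iterations satisfies*
$$\|J_{KS}\|\le\exp\Big(\frac{C\,SHRd_0}{\sigma\gamma}\Big),$$
*where $C$ depends only on $b$ and $T$.*
2. *For one constraint, both rules satisfy $\|J_{KS}\|\le\exp(HR^2/(2\sigma))$.*
3. *There is an absolute $c>0$ with the following property. For all small $\sigma$, the ellipse $x^2+\sigma(y^2-1)\le0$ has a start of norm at most $3$ from which both rules give $\|J_{KS}\|\ge(3/2)^K$ for all $K\le c/\sigma$.*

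*Proof sketch.* The terms omitted by the detached Jacobian are proportional to $d_k$, which is summable. On the ellipse, an orbit follows an unstable two-cycle for order $1/\sigma$ iterations. See Appendix A.6.

## 5 Conclusion

The forward convergence theory of block halfspace corrections does not extend to derivatives at any dual depth $T\ge2$. For linear constraints and the unamplified step, the worst-case amplification is $\Theta(\sqrt T)$ per correction. Dual averaging removes it and keeps the proved linear rate, though jumps caused by block selection can remain.

These are worst-case results. The systems in Theorem 4.1 have many rows, all active at the limit, and for small $T$ our growth factor is only slightly above one. We ran no experiments and make no claim about the benchmarks of Zhu et al. We leave open whether divergence can occur with $b=m$, or with linearly independent active constraints.

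## A Full Theoretical Analysis

### A.1 Tangent identity and the upper bound

Fix a block and an incoming tangent vector $\xi$. Put
$$\alpha=\omega/L_B,\qquad V=\sqrt\alpha\,U,\qquad \mu^j=\dot\lambda^j/\sqrt\alpha,\qquad \Delta^j=V^\top\mu^j,$$
where the dot denotes the detached derivative along $\xi$. Then $\|V\|^2\le\omega$. Differentiating (1) gives $\mu^0=0$ and
$$\mu^{j+1}=D_{j+1}\big(\mu^j+V(\xi-\Delta^j)\big),\tag{4}$$
where the diagonal $0/1$ matrix $D_{j+1}$ marks the positive entries of $\lambda^{j+1}$. Since $D_{j+1}$ is an orthogonal projector,
$$\langle\mu^{j+1},\mu^{j+1}-\mu^j\rangle=\langle\Delta^{j+1},\xi-\Delta^j\rangle.\tag{5}$$

**Proof of Theorem 4.3.** For $\omega=1$, the matrix $Q=I-VV^\top$ is positive semidefinite. Write $\langle x,y\rangle_Q=x^\top Qy$. Subtracting $\langle\Delta^{j+1},\Delta^{j+1}-\Delta^j\rangle$ from (5) gives
$$\langle\mu^{j+1},\mu^{j+1}-\mu^j\rangle_Q=\tfrac14\|\xi\|^2-\|\Delta^{j+1}-\tfrac12\xi\|^2.\tag{6}$$
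The left side is at least $\frac12(\|\mu^{j+1}\|_Q^2-\|\mu^j\|_Q^2)$. Hence $\|\mu^{T-1}\|_Q^2\le(T-1)\|\xi\|^2/2$.

At $j=T-1$, the left side of (6) is also at least $-\frac14\|\mu^{T-1}\|_Q^2$. Therefore
$$\|\Delta^T-\tfrac12\xi\|^2\le\frac{T+1}8\|\xi\|^2.$$
The outgoing tangent is $\xi-\Delta^T$. Apply the triangle inequality and multiply over the $N$ corrections. ∎

### A.2 Plain and shear blocks

It suffices to prove Theorem 4.1 for $b=2$. For larger even $b$, list each row $b/2$ times consecutively. Both choices of $L_B$ then scale by $b/2$, the multiplier splits equally among copies, and the correction is unchanged. For two unit normals $u,u'$, both choices equal $1+|u^\top u'|$.

Fix $(\omega,T)$ as in the theorem, and set
$$\theta_j=1-(1-\omega)^j>0,\qquad\theta=\theta_T\in(0,1].$$
Given a point $p$, a unit vector $c$ and a length $\ell>0$, we construct two blocks that move $p$ to $p-\ell c$. A row is specified by its unit normal and its score at $p$.

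The **plain block** consists of two copies of the row with normal $c$ and score $\ell/\theta$. At step $j$, each multiplier equals $\theta_j\ell/(2\theta)>0$. Near $p$, the correction moves by $\theta$ times the score in direction $-c$, so its Jacobian is $I-\theta cc^\top$.

For the **shear block**, take a unit vector $f\perp c$ and $0<t<\omega^{-1/2}$. Define
$$\psi=2\arctan t,\qquad a=c\cos\psi+f\sin\psi,\qquad \nu=1-\omega t^2,\qquad A_j=\sum_{i=0}^{j-1}\nu^i.$$
The rows have normals $c$ and $a$, and scores $\bar s+\tilde s$ and $\bar s-\tilde s$, where
$$\tilde s=\frac{(1+\cos\psi)\ell}{2\omega A_T-\theta t},\qquad \bar s=\Big(\frac{\omega A_T}\theta-t\Big)\tilde s.$$

**Lemma A.1 (Clipping at the last step).** *Suppose*
$$\frac{\omega A_j}{\theta_j}<\frac{\omega A_T}\theta-t\qquad(1\le j<T).\tag{7}$$
*Then both scores are positive, no clipping argument is zero, and the shear block moves $p$ to $p-\ell c$. Near $p$ it is affine, with Jacobian*
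$$I-\theta'cc^\top+\Gamma cf^\top,\qquad \theta'=\frac{\theta+1-\nu^T}2\in(0,1),\qquad \Gamma=\frac{t(\omega A_T-\theta)}2>0.$$

*Proof.* The vectors $(1,1)$ and $(1,-1)$ are eigenvectors of $I-\omega G_B/L_B$, with eigenvalues $1-\omega$ and $\nu$. Up to and including the first step that clips, the two clipping arguments at step $j$ are therefore
$$\frac{\theta_j\bar s\pm\omega A_j\tilde s}{1+\cos\psi}.$$
By (7), both are positive for $j<T$. The case $j=1$ shows that the scores are positive. At $j=T$, the first argument equals $\ell$ and the second is negative.

As functions of the base point, $\bar s$ and $\tilde s$ have gradients $(c+a)/2$ and $(c-a)/2$. Moreover,
$$\frac{c+a}{1+\cos\psi}=c+tf,\qquad\frac{c-a}{1+\cos\psi}=t^2c-tf,\qquad\omega t^2A_T=1-\nu^T.$$
So the surviving multiplier has gradient $\theta'c-\Gamma f$, which gives the Jacobian. ∎

We use the lemma in two regimes.

**(a) Fixed $T$ and $t\to0$.** Here $A_j\to j$. Put $r=\omega-1\in[0,1)$. The sequence $j/(1-r^j)$ is strictly increasing, so for $j<T$,
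$$\frac j{\theta_j}\le\frac j{1-r^j}<\frac T{1-r^T}=\frac T\theta.$$
Thus (7) holds for small $t$, and the two scores tend to $\ell/\theta\pm\ell/(\omega T)$.

**(b) $\omega=1$, $t=T^{-1/2}$ and $T\to\infty$.** Here $\theta_j=1$ and $A_T-A_{T-1}=(1-1/T)^{T-1}\ge1/e$. Thus (7) holds for large $T$. Both scores tend to $\ell$, we have $\|a-c\|\to0$, and
$$\Gamma/\sqrt T\to(1-e^{-1})/2>0.316.$$

### A.3 From an unstable cycle to an open set

Consider points $p_0,\dots,p_{n-1},p_n=p_0$ in $\mathbb R^d$. Write $p_k-p_{k+1}=\ell_kc_k$ with $\ell_k>0$ and $\|c_k\|=1$. Let $B_k$ be a plain block, or a shear block satisfying (7), that moves $p_k$ to $p_{k+1}$. Denote its Jacobian by $J^{(k)}$.

Set $\kappa_k=1-\theta$ for a plain block and $\kappa_k=1+\Gamma$ for a shear block. Call the cycle *admissible* if:

- **(C1)** At $p_k$, both rows of $B_k$ score strictly higher than all rows of the other blocks.
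- **(C2)** At some point, all $2n$ rows have positive scores.
- **(C3)** $\prod_k\kappa_k<1$.

Let $\mathcal M=J^{(n-1)}\cdots J^{(0)}$, and write $\operatorname{spr}$ for spectral radius.

**Lemma A.2 (Growth survives perturbation).** *If $\operatorname{spr}(X)>\chi>0$, there are $\delta,C>0$ such that every product of $j$ matrices, each within $\delta$ of $X$, has norm at least $C\chi^j$.*

*Proof.* Increase $\chi$ slightly so that no eigenvalue has modulus $\chi$. Split the space into the invariant subspaces $E^+\ne\{0\}$ and $E^-$ for moduli above and below $\chi$.

For some $\delta'>0$, there are norms with $|Xv|\ge(\chi+\delta')|v|$ on $E^+$ and $|Xv|\le(\chi-\delta')|v|$ on $E^-$. Give the sum the maximum of these norms. A matrix within $\delta'$ of $X$ preserves the cone $|v^-|\le|v^+|$ and multiplies $|v^+|$ by at least $\chi$ on it. Equivalence of norms finishes the proof. ∎

**Proposition A.3 (Trapping and homogenization).** *If an admissible cycle satisfies $\operatorname{spr}(\mathcal M)>\zeta^n>1$, then the conclusions of Theorem 4.1 and Corollary 4.2 hold with this $\zeta$.*

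*Proof.* Take a small $\epsilon>0$ and any $0<\eta\le\epsilon^3$. Constants in $O(\cdot)$ are independent of $\epsilon$ and $\eta$. Translate so that the point in (C2) is the origin.

*Step 1: fans.* The row of a plain block $B_k$ has score $c_k^\top(x-p_{k+1})+\ell_k(1/\theta-1)$. Replace it by the rows with scores
$$u^\top(x-p_{k+1})+\ell_k(1/\theta-1),\tag{8}$$
where $u$ runs over a finite $\epsilon^3$-net of the cap $\{u:\|u\|=1,\ \|u-c_k\|\le\epsilon\}$. List each such row twice, and keep the shear rows.

Write the resulting scores as $s_i(x)=u_i^\top x+\beta_i$. For small $\epsilon$, (C2) shows that all $\beta_i$ lie between two positive constants.

*Step 2: the cone.* The final system, in $\mathbb R^{d+1}$, is
$$u_i^\top x+\eta\beta_iy\le0\qquad\text{for all }i.$$
The point $(0,-1)$ is a Slater point.

At $z=\tau(x,1/\eta)$ with $\tau>0$, row $i$ has normalized score $\tau s_i(x)/\sqrt{1+\eta^2\beta_i^2}$. The Gram entries differ from $u_i^\top u_j$ by $O(\eta^2)$. Fixed-depth dual PGD is positively homogeneous in the scores, and locally Lipschitz in the scores and Gram entries.

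For bounded $x$, a block $B$ therefore has multiplier $\tau(\lambda+O(\eta^2))$, where $\lambda$ is its multiplier at $x$ in the system of Step 1. Its output is $\tau^+(x^+,1/\eta)$ with
$$x^+=x-U^\top\lambda+O(\eta^2),\qquad \tau^+=\tau\big(1-\eta^2\beta_B^\top\lambda+O(\eta^4)\big).\tag{9}$$

*Step 3: invariant open sets.* By (C3), there are $\varrho_k>0$ with $\kappa_k\varrho_k<\varrho_{k+1}$ and $\varrho_n=\varrho_0$. Define
$$W_k=\{\tau(x,1/\eta):\tau>0,\ \|x-p_k\|<\varrho_k\epsilon^2\}.$$
Take a point of $W_k$. By (C1), for small $\epsilon$ both selected rows belong to $B_k$ or to its fan. We claim that
$$\|x^+-p_{k+1}\|\le\kappa_k\|x-p_k\|+O(\epsilon^3).\tag{10}$$
For a shear block, this follows from (9) and $\|J^{(k)}\|\le1+\Gamma$.

For a fan, put $e=(x-p_{k+1})/\|x-p_{k+1}\|$. It lies within $O(\epsilon^2)$ of $c_k$, hence in the cap. Some normal of the fan, listed twice, has $u^\top e\ge1-\epsilon^6/2$. Homogenization changes the scores (8) by a relative $O(\epsilon^6)$. Thus both selected normals have $u^\top e\ge1-O(\epsilon^6)$, that is, $\|u-e\|=O(\epsilon^3)$.

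If both normals were exactly $e$, the correction in the system of Step 1 would return
$$p_{k+1}+(1-\theta)\big(\|x-p_{k+1}\|-\ell_k\big)e.$$
This point lies within $(1-\theta)\|x-p_k\|$ of $p_{k+1}$. Lipschitz dependence on the rows and (9) now give (10). For small $\epsilon$, each correction therefore maps $W_k$ into $W_{k+1}$. Set $W=W_0$.

*Step 4: the limit.* Along these orbits, $\lambda$ is within $O(\epsilon)$ of the multiplier of $B_k$ at $p_k$, whose entries sum to $\ell_k$. Hence (9) gives
$$1-C_2\eta^2\le\tau^+/\tau\le1-C_1\eta^2\tag{11}$$
with $C_1,C_2>0$. The iterates converge linearly to $0$.

Summing the displacements shows that $z^0$ lies in the closed cone generated by the normals. This is the polar cone of $\Omega$, so the projection of $z^0$ onto $\Omega$ is $0$.

*Step 5: the Jacobian.* The clipping arguments of $B_k$ at $p_k$ are nonzero, so their signs persist on $W_k$. With these signs fixed, the block Jacobian is a polynomial in the normals and the step. It therefore equals $\operatorname{diag}(J^{(k)},1)+O(\epsilon)$.

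Each period contributes a factor $\operatorname{diag}(\mathcal M,1)+O(\epsilon)$. For small $\epsilon$, Lemma A.2 gives $\|J_{jn}\|\ge C\zeta^{jn}$. Block Jacobians are uniformly bounded, so comparison with the next multiple of $n$ gives $\|J_N\|\ge C_0\zeta^N$ for every $N$.

*Step 6: positive tolerance.* On $W_k$, the maximum violation is at least $C_3\tau$ for some $C_3>0$. By (11), reaching tolerance $\varepsilon$ takes at least $\log(C_3\tau_0/\varepsilon)/(2C_2\eta^2)$ corrections. Choosing $\eta$ so that $\log\zeta/(2C_2\eta^2)>p$ proves Corollary 4.2. ∎

### A.4 Unstable cycles

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, with $n\ge4$ and indices modulo $n$. Take $p_k=\rho_ke_k$ with $\rho_k>0$, so that $\ell_k^2=\rho_k^2+\rho_{k+1}^2$.

Compared with its value at $p_k$, the score of a row with normal $c_k$ is lower by $\ell_k$ at $p_{k+1}$. It is lower by $\rho_k^2/\ell_k$ at every other $p_j$ and at the origin.

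**Lemma A.4 (Instability at every depth).** *For every $(\omega,T)$ in Theorem 4.1, some admissible cycle has $\operatorname{spr}(\mathcal M)>1$.*

*Proof.* Let $B_0$ be a shear block in regime (a), and let all other blocks be plain. We choose $t$ first, then $n$ and $f$.

*Admissibility.* We check the scores in the limit $t\to0$. They converge uniformly in $n$ and $f$, because the points have bounded norm and $\|a-c_0\|\le\psi$.

If $\omega T>2$, take all $\rho_k=1$. At their own points, plain rows score $\sqrt2/\theta$ and the shear rows score $\sqrt2/\theta\pm\sqrt2/(\omega T)$. At other points of the cycle, each row loses at least $1/\sqrt2>\sqrt2/(\omega T)$. This gives (C1).

The remaining case is $\omega=1$, $T=2$. Take $(\rho_0^2,\rho_1^2,\rho_2^2,\dots)=(6,2,3,\dots,3)$.

- At $p_0$, the shear rows score $3\sqrt2$ and $\sqrt2$. The plain rows score $3/\sqrt5$, $3/\sqrt6$ or $0$, all below $\sqrt2$.
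- At $p_k$ with $k\ne0$, the rows of $B_k$ score $\ell_k\ge\sqrt5$. Other plain rows score at most $2$, and the shear rows at most $3/\sqrt2<\sqrt5$.

In both cases, every score at $p_0$ is positive, except that the score of $B_{n-1}$ may be zero. A small move along $c_{n-1}$ gives (C2). Fix $t>0$ small enough for these statements and (7). Then $\Gamma$ is fixed, and (C3) holds for large $n$.

*Instability.* Let $E$ be the span of the linearly independent vectors $c_1,\dots,c_{n-1}$. It contains $c_0$, since $\sum_k\ell_kc_k=0$. Put
$$\Pi=(I-\theta c_{n-1}c_{n-1}^\top)\cdots(I-\theta c_1c_1^\top).$$
Each factor strictly shortens every vector that it does not fix. Hence $\Pi$ has norm less than one on $E$.

Let $o\in p_0+E$ be the unique point at which all plain scores vanish, and put $\xi=p_0-o\in E$. The affine maps of the plain blocks fix $o$ and together carry $p_1$ to $p_0$. Thus $\Pi(\xi-\ell_0c_0)=\xi$, or
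$$(I-\Pi)^{-1}\Pi c_0=-\xi/\ell_0\quad\text{on }E.\tag{12}$$

In coordinates, the equations for $o$ read
$$\rho_{k+1}o_{k+1}-\rho_ko_k=\ell_k^2/\theta-\rho_k^2\qquad(1\le k\le n-1).$$
Summing them gives $\rho_0o_0-\rho_1o_1=O(n)$, so $c_0^\top\xi=O(n)$.

They also show that $o_2,\dots,o_{n-1}$ is an arithmetic progression with a positive difference independent of $n$. Since $c_0$ and $p_0$ vanish in these coordinates, the component $\xi^\perp$ of $\xi$ orthogonal to $c_0$ has norm at least a positive constant times $n^{3/2}$.

Choose $f=-\xi^\perp/\|\xi^\perp\|$ and put $g=\theta'c_0-\Gamma f$. Then $\mathcal M=\Pi(I-c_0g^\top)$, and for large $n$,
$$g^\top\xi=\theta'c_0^\top\xi+\Gamma\|\xi^\perp\|>\ell_0.$$

For $\chi\ge1$, let $v_\chi=(\chi I-\Pi)^{-1}\Pi c_0$, with the inverse taken on $E$. By (12), $g^\top v_1<-1$, while $g^\top v_\chi\to0$ as $\chi\to\infty$. So $g^\top v_\chi=-1$ for some $\chi>1$. For this $\chi$,
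$$\mathcal Mv_\chi=\Pi v_\chi+\Pi c_0=\chi v_\chi.\qquad∎$$

**Lemma A.5 (Growth factor at large depth).** *For $\omega=1$ and all sufficiently large $T$, some admissible cycle has $\operatorname{spr}(\mathcal M)^{1/n}>\sqrt T/4$.*

*Proof.* Take all $\rho_k=1$. Let $B_{n-1}$ be plain. Let $B_0,\dots,B_{n-2}$ be shear blocks in regime (b), with
$$f_0=c_{n-2},\qquad f_k=(2c_{k-1}+c_k)/\sqrt3\quad(1\le k\le n-2).$$
Cyclically adjacent $c_k$ have inner product $-1/2$, and all other pairs are orthogonal. Hence each $f_k$ is a unit vector orthogonal to $c_k$.

As $T\to\infty$, uniformly in $n$, the rows of $B_k$ score $\sqrt2+o(1)$ at $p_k$. They score at most $1/\sqrt2+o(1)$ at the other points, and $1/\sqrt2+o(1)$ at the origin. This gives (C1) and (C2). Condition (C3) holds because $\kappa_{n-1}=0$. Take $T$ large enough that also $\Gamma\ge30$ and $0.81\,\Gamma>\sqrt T/4$.

Say that $\xi$ has *size $\tau$ along $c_k$* if $\tau>0$ and $\|\xi-\tau c_k\|\le\tau/20$. Suppose $\xi$ has size $\tau$ along $c_{k-1}$, where $1\le k\le n-2$. Then
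$$J^{(k)}\xi=\Gamma(f_k^\top\xi)c_k+(I-\theta'c_kc_k^\top)\xi.$$
Here $f_k^\top\xi\ge(\sqrt3/2-1/20)\tau\ge0.81\tau$, and the last term has norm at most $1.05\tau$. So $J^{(k)}\xi$ has some size at least $0.81\,\Gamma\tau$ along $c_k$.

If $\xi$ has size $\tau$ along $c_{n-2}$, then
$$f_0^\top J^{(n-1)}\xi\ge(3/4-1/20)\tau=0.7\tau,\qquad\|J^{(n-1)}\xi\|\le1.05\tau.$$
So $J^{(0)}J^{(n-1)}\xi$ has some size at least $0.7\,\Gamma\tau$ along $c_0$.

Iterating around the cycle and applying Gelfand's formula gives
$$\operatorname{spr}(\mathcal M)\ge0.7\,\Gamma\,(0.81\,\Gamma)^{n-2}.$$
For large $n$, the $n$th root exceeds $\sqrt T/4$. ∎

Proposition A.3 and Lemmas A.4 and A.5 prove Theorem 4.1 and Corollary 4.2.

### A.5 Dual averaging

**Proof of Theorem 4.4.** *Part 1.* Concavity gives $\phi(\bar\lambda)\ge\frac1T\sum_j\phi(\lambda^j)$. So both inequalities in (2) hold for $\bar\lambda$, and the convergence proof of Zhu et al. applies unchanged.

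*Part 2.* Use the notation of Appendix A.1, and define $\mu^{T+1}=0$ and $\Delta^{T+1}=0$. Put
$$\bar\Delta=\frac1T\sum_{j=1}^T\Delta^j,\qquad\Sigma=\sum_{j=0}^T\|\mu^{j+1}-\mu^j\|^2.$$
Summing (5) over $0\le j<T$ gives
$$T\langle\bar\Delta,\xi\rangle=\tfrac12\Sigma+\sum_{j=0}^T\langle\Delta^{j+1},\Delta^j\rangle.$$

Write each term of the last sum as $\frac14\|\Delta^{j+1}+\Delta^j\|^2-\frac14\|\Delta^{j+1}-\Delta^j\|^2$. The $T+1$ vectors $\Delta^{j+1}+\Delta^j$ sum to $2T\bar\Delta$, and $\|V\|^2\le\omega$. By Cauchy–Schwarz,
$$T\langle\bar\Delta,\xi\rangle\ge\frac{2-\omega}4\Sigma+\frac{T^2}{T+1}\|\bar\Delta\|^2.$$
Since $2T/(T+1)\ge1$, the outgoing tangent satisfies
$$\|\xi-\bar\Delta\|^2\le\|\xi\|^2-\frac{2-\omega}{2T}\Sigma.\tag{13}$$
This proves part 2.

Call a row *used* in a correction if its multiplier is positive at some dual step. If the block Jacobian preserves $\|\xi\|$, then (13) forces all $\mu^j=0$. The Jacobian then fixes $\xi$, and (4) gives $u_i^\top\xi=0$ for every used row.

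*Part 3.* For affine constraints, we may take $S=1$, and only finitely many block Jacobians can occur. Fix $z^0$. Let $\mathcal A$ be the set of rows used infinitely often, and let $k_0$ be the first time after which no other row is used. Put
$$F=\{\xi:u_i^\top\xi=0\text{ for all }i\in\mathcal A\},$$
and let $P_F$ be the orthogonal projector onto $F$.

Fix $\xi^0$ and let $\xi^k=J_k\xi^0$. The norms $\|\xi^k\|$ are nonincreasing, so there is a cluster point $\bar\xi$, and $\|\xi^k\|\ge\|\bar\xi\|$ for all $k$.

Each block Jacobian fixes $\bar\xi$ or strictly shortens it. By finiteness, there is a ball about $\bar\xi$ that all Jacobians of the second kind map to vectors shorter than $\bar\xi$. Once $\xi^k$ enters this ball, the next Jacobian must fix $\bar\xi$, and $\|\xi^{k+1}-\bar\xi\|\le\|\xi^k-\bar\xi\|$. Thus $\xi^k\to\bar\xi$, and all late block Jacobians fix $\bar\xi$.

The equality case of (13) gives $\bar\xi\in F$. All increments after time $k_0$ lie in $F^\perp$. Consequently,
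$$J_N\to P_FJ_{k_0}.$$

By part 1, $z^k\to\mathcal R(z^0)\in\Omega$. Dual iterates depend continuously on the scores and vanish when all scores are nonpositive, so they tend to zero. A row that is strictly satisfied at the limit therefore has negative clipping arguments in all late corrections. Hence every row of $\mathcal A$ is tight at $\mathcal R(z^0)$.

Also $\mathcal R(z^0)-z^{k_0}\in F^\perp$. So $\mathcal R(z^0)$ is the projection of $z^{k_0}$ onto the affine space where the rows of $\mathcal A$ are tight.

Group the predictions by $\mathcal A$, by $k_0$, and by their blocks and clipping patterns up to time $k_0$. This gives countably many Borel sets. On each, $\mathcal R$ agrees with an affine map whose linear part is $P_FJ_{k_0}$. By the Lebesgue density theorem, almost every prediction is a density point of its own set. ∎

### A.6 Curved constraints

**Proof of Theorem 4.5.** *Part 1.* Fix outer iteration $k$ and a tangent $\xi$ at $z^k$. In any of its corrections, write $w^j=w-U^\top\lambda^j$. By (2), $w^j$ is no farther than $z^k$ from any feasible point. Hence
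$$\|w^j-z^k\|\le2d_k,\qquad\|w^j-\bar z\|\le R,\qquad s_i(w^j)\le d_k.$$
The recursion $\lambda_i^{j+1}=[\lambda_i^j+s_i(w^j)/b]_+$ gives $\lambda_i^j\le Td_k/b$. It also gives $|s_i(w^j)|\le Td_k$ whenever $\lambda_i^{j+1}>0$.

A used row has positive score at some $w^j$, while its unnormalized linearization is at most $-\sigma$ at $\bar z$. Therefore $\|a_i\|\ge\sigma/R$. Put $\vartheta=HR\|\xi\|/\sigma$. For used rows, $\|\dot u_i\|\le\vartheta$.

With its argument held fixed, $s_i(w^j)$ has derivative
$$\frac{\big(w^j-z^k-s_i(w^j)u_i\big)^\top\nabla^2h_i(z^k)\,\xi}{\|a_i\|}.$$
Its absolute value is at most $(T+2)\vartheta d_k$ whenever $\lambda_i^{j+1}>0$. Otherwise clipping discards it.

The only other terms omitted by the detached derivative involve $\dot U^\top\lambda^j$, which has norm at most $T\vartheta d_k$. All these terms enter additively into a linear recursion of length $T$ with coefficient matrices of norm at most one.

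By (13), a correction therefore increases the norm of the incoming tangent by at most $C'\vartheta d_k$, where $C'$ depends only on $b$ and $T$. An outer iteration multiplies $\|\xi\|$ by at most $1+C'SHRd_k/\sigma$. Finally, (3) gives $\sum_kd_k\le2d_0/\gamma$.

*Part 2.* With one constraint, the first dual step is exact. At an infeasible point, an outer iteration of either rule is
$$z^+=z-t\nabla h(z),\qquad t=h(z)/\|\nabla h(z)\|^2.$$
With $u=\nabla h/\|\nabla h\|$, its Jacobian is $(I-uu^\top)-t(I-2uu^\top)\nabla^2h$, which has norm at most $1+tH$. Convexity gives $\|z^+-\bar z\|^2\le\|z-\bar z\|^2-2t\sigma$. So the values of $t$ sum to at most $R^2/(2\sigma)$, and the bound follows.

*Part 3.* Put $x=\sqrt\sigma X$. The iteration becomes
$$X^+=X(1-\Phi),\qquad y^+=y(1-\sigma\Phi),\qquad\Phi=\frac{X^2+y^2-1}{2(X^2+\sigma y^2)}.$$
At $\sigma=0$ and $y=2$, it reduces to $X^+=(X^2-3)/(2X)$. On $\pm\mathcal I$, where $\mathcal I=[0.9,1.1]$, this map has slope above $1.7$. It sends the two endpoints of $\pm\mathcal I$ strictly to opposite sides of $\mp\mathcal I$.

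Both properties persist for $|y-2|\le\delta$ and small $\sigma$, with an absolute $\delta>0$. In this region, $|\partial X^+/\partial y|\le C$ for an absolute $C$, and $y^+-y$ and its first derivatives are $O(\sigma)$.

An orbit that starts at $y=2$ and keeps $|X|\in\mathcal I$ stays in the region for $c/\sigma$ iterations. The intermediate value theorem gives nested intervals of starts $X_0\in\mathcal I$, the $k$th of which is mapped by $X_k$ onto $(-1)^k\mathcal I$. Hence some start keeps $|X_k|\in\mathcal I$ for all $k\le c/\sigma$.

Along this orbit, $|\dot y|\le|\dot X|/(10C)$ implies $|\dot X^+|\ge1.6|\dot X|$. For small $\sigma$, it also implies $|\dot y^+|\le|\dot X^+|/(10C)$. Starting from $(\dot X,\dot y)=(1,0)$, we obtain
$$\|J_{KS}\|\ge\Big|\frac{\partial x_K}{\partial x_0}\Big|=\Big|\frac{\partial X_K}{\partial X_0}\Big|\ge(3/2)^K.\qquad∎$$
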